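\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{assumption}[theorem]{\bf Assumption}
\newtheorem{problem}{\bf Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tru}{\mathrm{tr}}
\newcommand{\IO}{\mathrm{IO}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{The small-gain test for a single time-varying block loses a factor of order $n$ in the worst case, with consequences for aperiodic sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

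\begin{document}
\maketitle

\begin{abstract}
This article determines the worst-case order of the stability margin that is lost when a time-varying parameter is treated as an operator of bounded gain. We consider a real linear system of order $n$ in feedback with one real, norm-bounded, arbitrarily time-varying block. We prove that its true stability radius is at most $800n$ times the radius certified by the small-gain test, regardless of damping and conditioning. For a scalar block, $n$ can be replaced by the number of peaks of the Bode magnitude. Linear growth in $n$ is unavoidable, both for this test and for every fixed path-complete quadratic test. The same law governs the tolerable jitter around a nominal sampling interval, provided that the plant has one integrating mode and its other modes are deadbeat. In contrast, for the maximum sampling interval, common quadratic Lyapunov functions admit no such guarantee already in order seven.
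\end{abstract}

\section{Introduction} \label{sec:intro}

\IEEEPARstart{S}{tability} conditions for systems under aperiodic sampling are usually only sufficient \cite{hetel}. Two families of them are in wide use. The robust input/output approach regards the effect of sampling as an uncertainty of bounded gain \cite{mirkin,fujioka,fujiokaDT}. The switched systems approach searches for quadratic Lyapunov functions that depend on the sampling interval \cite{daafouz}. Wildhagen, Berberich, Hertneck and Allg\"ower \cite{source} made both applicable to noisy data, and the first was refined in \cite{improved}. In the example of \cite{source}, the input/output approach certifies a maximum sampling interval (MSI) of $12$, while the true value is $17$. That work names two causes of conservatism, the stability conditions and the description of the plants consistent with the data. It leaves open how large the loss can be, and hence what an infeasible test says about the system.

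In the input/output approach, both causes involve the same step: a real uncertainty is replaced by a bound on its gain. For one scalar time-varying parameter, this step is the circle criterion \cite{zames}. Megretski \cite{megretski} asked whether its conservatism is bounded by a universal constant. He phrased the question for circulant matrices $H$: does a large norm of $H$ force a real vector $x\neq0$ with $|Hx|\ge|x|$ entrywise? Rump \cite{rump} showed that no threshold independent of the size of $H$ exists. This is the closest earlier work. The matrix problem describes periodic solutions of a prescribed period, so its size is a period and not the order of a system. Furthermore, the absence of such solutions does not imply stability.

Other known comparisons do not provide a bound in terms of the order either. Stable switched systems need not have a quadratic Lyapunov function \cite{dayawansa}. Quadratic functions do approximate the worst-case growth rate within $\sqrt n$ \cite{ando}, but this says nothing about the margin of a lightly damped system. For \emph{constant} real uncertainty, the ratio of the true and the certified radius is unbounded already in order two \cite{hinrichsen}.

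The main contribution of this article is a converse to the small-gain test. For one real full block that may vary arbitrarily in time, the true radius exceeds the certified one by a factor of at most $800n$ (Theorem~\ref{thm:converse}). We are not aware of an earlier bound that depends on $n$ alone. The growth in $n$ is optimal: an explicit family of odd order has a ratio of at least $\cot\frac{\pi}{4n-2}\approx 4n/\pi$ (Theorem~\ref{thm:sharp}). No fixed path-complete quadratic test, including the switched systems test of \cite{source}, has a worst case of smaller order (Theorem~\ref{thm:graph}). We apply the converse to each of the two uncertainty channels separately. The first application is sampling jitter in plants with one integrating mode and otherwise deadbeat modes. The second is a periodically sampled plant that drifts within a data-based ellipsoid.

Section~\ref{sec:setup} introduces the setup and the problems. Sections~\ref{sec:IO} and~\ref{sec:switched} treat the input/output and the switched systems approach. Section~\ref{sec:num} evaluates an example and discusses the MSI, and Section~\ref{sec:summary} concludes.

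We write $\N_{[a,b]}$ for the integers in $[a,b]$, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm. The symbols $\prec$ and $\preceq$ refer to definiteness, and $\star$ is a block given by symmetry. Logarithms are natural, and $\log^+=\max\{\log,0\}$. The Poisson kernel is $\kappa_s(x)\coloneqq s/(\pi(s^2+x^2))$. All system matrices are real.

\section{Setup and Problem Statement} \label{sec:setup}

\subsection{System under aperiodic sampling}

Consider the plant $x(t+1)=Ax(t)+Bu(t)$ with $x(t)\in\R^n$. The input $u(t)=Kx(t_k)$ is held for $t_k\le t<t_{k+1}=t_k+h_k$. At the sampling instants,
\begin{equation}\label{eq:sampled}
x(t_{k+1})=M_{h_k}x(t_k),\quad M_h\coloneqq A^h+\sum_{i=0}^{h-1}A^iBK.
\end{equation}
The MSI is the largest $\overline h$ such that \eqref{eq:sampled} is asymptotically stable for arbitrary $h_k\in\N_{[1,\overline h]}$. Our statements on sampling concern the following plants.

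\begin{assumption}\label{ass:slow}
For some $\underline h\in\N$, the matrix $A^{\underline h}$ has rank one and $A^{\underline h+1}=A^{\underline h}$.
\end{assumption}

Thus, one mode is an integrator and the others settle within $\underline h$ steps. For instance, $A=\diag(1,0,\dots,0)$ and $B=I$ describe an integrator with an arbitrary linear controller of order $n-1$ that is executed once per sample.

We have $M_{h+1}-M_h=A^h(M_1-I)$. Under Assumption~\ref{ass:slow}, there are therefore a column $b$ and a row $c$ with
\begin{equation}\label{eq:affine}
M_h=M_{h_0}+(h-h_0)\,bc,\qquad h,h_0\ge\underline h.
\end{equation}
Let $h_0$ be a nominal interval for which $M_{h_0}$ is Schur. The \emph{jitter margin} $J_\tru$ is the largest integer $J\le h_0-\underline h$ such that \eqref{eq:sampled} is asymptotically stable for arbitrary $h_k\in\N_{[h_0-J,h_0+J]}$.

\subsection{Available data}

Suppose that state-input data of full row rank are recorded and that the noise obeys an energy bound. The consistent matrices $[A\;\;B]$ then form a matrix ellipsoid \cite{waarde,bisoffi}. It is the member $r=1$ of the family
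\begin{equation}\label{eq:ellipsoid}
\Sigma(r)\coloneqq\{\hat\Theta+E\Delta W\mid\|\Delta\|\le r\},
\end{equation}
where $\hat\Theta$, $E$ and $W$ are computed from the data.

\subsection{Problem statement}

Both situations lead to a system of the form
\begin{equation}\label{eq:channel}
x_{k+1}=(F+E\Delta_kC)x_k,\qquad\|\Delta_k\|\le r,
\end{equation}
with $F\in\R^{n\times n}$ Schur and transfer function $G(z)\coloneqq C(zI-F)^{-1}E$. We call \eqref{eq:channel} a \emph{channel}. If $\Delta_k$ is scalar, we write $b,c,\delta_k$ for $E,C,\Delta_k$.

\begin{definition}
The channel is \emph{stable with radius $r$} if every solution of \eqref{eq:channel} tends to zero for every real sequence with $\|\Delta_k\|\le r$. The supremum of these $r$ is denoted by $r_\tru$.
\end{definition}

The small-gain test asks for $P\succ0$ such that
\begin{equation}\label{eq:LMI}
\begin{bmatrix}F^\top PF-P+r^2C^\top C&\star\\E^\top PF&E^\top PE-I\end{bmatrix}\prec0.
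\end{equation}
We use two standard facts.
\begin{itemize}
\item[(F1)] The linear matrix inequality (LMI) \eqref{eq:LMI} is feasible if and only if $r<r_\IO\coloneqq1/\|G\|_\infty$. This holds if and only if the matrices $F+E\Delta C$, $\|\Delta\|\le r$, have a common strict quadratic Lyapunov function \cite{packard}.
\item[(F2)] If a finite set of matrices is asymptotically stable under arbitrary switching, then so is its convex hull \cite{jungers}.
\end{itemize}
In particular, $r_\IO\le r_\tru$.

\begin{problem}[Input/output approach]\label{prob:IO}
Determine how large $r_\tru/r_\IO$ can be for channels of order $n$.
\end{problem}

\begin{problem}[Switched systems approach]\label{prob:sw}
Determine whether several quadratic Lyapunov functions improve this worst case.
\end{problem}

\section{Robust input/output approach} \label{sec:IO}

\subsection{Main idea}

In Subsections~\ref{sec:harm} and~\ref{sec:avg}, the channel is scalar and stable with radius $1$. A signal $e$ with response $y=Ge$ is generated by an admissible gain sequence exactly if $|e_k|\le|y_k|$ for all $k$. A sinusoid at a high peak of $|G|$ satisfies this inequality, except near the zero crossings of $y$.

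We first show that one additional harmonic repairs the zero crossings, unless $G$ is large at that harmonic as well. Hence, in a stable channel, a peak of height $M$ forces large values at a number of harmonics proportional to $M$. We then show that $|G|$ is small on average, so that many of these harmonics belong to different peaks. A system of order $n$ has room for at most $n$ peaks above a given level.

Harmonics may cluster on the unit circle. For this reason, we need averages that concentrate near roots of $\pm1$.

\subsection{Gain at odd harmonics}\label{sec:harm}

\begin{lemma}\label{lem:harm}
Suppose the scalar channel is stable with radius $1$. Let $\omega\in\R$ and $g_l\coloneqq G(e^{\ii l\omega})$. Then, for every odd $l\ge3$,
\begin{equation}\label{eq:twotone}
|g_1-g_l|<(l-1)(1+|g_l|).
\end{equation}
Consequently, for every odd $l\in\Z$,
\begin{equation}\label{eq:harm}
1+|g_1|\le|l|\,(1+|g_l|).
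\end{equation}
\end{lemma}

\begin{proof}
Suppose \eqref{eq:twotone} fails. Choose $a\in\mathbb C$ with $|a|=1$ and $a(g_1-g_l)=-\ii|g_1-g_l|$. Put $w(\theta)\coloneqq e^{\ii\theta}-e^{\ii l\theta}$. Since $(l-1)/2$ is an integer,
\begin{equation*}
|w(\theta)|=2\big|\sin\tfrac{(l-1)\theta}{2}\big|\le(l-1)|\sin\theta|.
\end{equation*}
Let $\theta_k\coloneqq\pi/2+k\omega$ and $v_j\coloneqq(e^{\ii j\omega}I-F)^{-1}b$. The sequences
\begin{equation*}
x_k\coloneqq\re\big(a(v_1e^{\ii\theta_k}-v_le^{\ii l\theta_k})\big),\quad e_k\coloneqq\re\big(aw(\theta_k)\big)
\end{equation*}
satisfy $x_{k+1}=Fx_k+be_k$. Their output is
\begin{equation*}
cx_k=|g_1-g_l|\sin\theta_k+\re\big(ag_lw(\theta_k)\big).
\end{equation*}
As \eqref{eq:twotone} fails, we obtain
\begin{equation*}
|cx_k|\ge(l-1)|\sin\theta_k|\ge|e_k|.
\end{equation*}
Thus $e_k=\delta_kcx_k$ for some $\delta_k\in[-1,1]$. Since $\sin\theta_k=\cos k\omega$ does not tend to zero, this contradicts stability.

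For $l\ge3$, \eqref{eq:harm} follows from \eqref{eq:twotone} and the triangle inequality. The case $l=1$ is trivial, and $|g_{-l}|=|g_l|$.
\end{proof}

\begin{remark}\label{rem:filter}
Applying Lemma~\ref{lem:harm} to $rG$ gives
\begin{equation*}
r_\tru\le\frac{l-1}{|g_1-g_l|-(l-1)|g_l|}
\end{equation*}
whenever the denominator is positive. This bound uses two values of the frequency response and no knowledge of the order. If $|g_1|=\|G\|_\infty$ and $|g_3|\le\gamma|g_1|$ with $\gamma<1/3$, then $r_\tru\le 2r_\IO/(1-3\gamma)$. The hypothesis resembles the filter hypothesis of describing function analysis, but it involves only one harmonic.
\end{remark}

\subsection{Average gain near roots of unity}\label{sec:avg}

For $q\in\N$, $j\in\Z$ and $\sigma>0$, define a probability measure on $\R/2\pi\Z$ by
\begin{equation}\label{eq:measure}
\mu(d\varphi)\coloneqq\sum_{i\in\Z}\kappa_\sigma(q\varphi-\pi j-2\pi i)\,d\varphi.
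\end{equation}
The next estimate is uniform in all three parameters. Its determinant argument is familiar from the theory of $P$-matrices and of the sign-real spectral radius, cf.\ \cite{rump}.

\begin{lemma}\label{lem:avg}
Suppose the scalar channel is stable with radius $1$. Then
\begin{equation*}
\int\log^+|G(e^{\ii\varphi})|\,\mu(d\varphi)\le\log(2+4/\pi)<1.19.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\zeta\coloneqq(-1)^je^{\sigma}$ and $F_\delta\coloneqq F+\delta bc$. Define
\begin{equation*}
f(\delta_1,\dots,\delta_q)\coloneqq\frac{\det(\zeta I-F_{\delta_q}\cdots F_{\delta_1})}{\det(\zeta I-F^q)}.
\end{equation*}
This function is real. It is affine in each variable because $bc$ has rank at most one. Stability under periodic sequences shows that $f$ has no zero in $[-1,1]^q$. Since $f(0)=1$, it is positive there.

The mean of $f$ over the vertices of the cube is $f(0)=1$. Interpolation from the vertices therefore gives, for $|\delta|\le1$,
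\begin{equation}\label{eq:fbound}
\begin{aligned}
f(\delta,\dots,\delta)&=2^{-q}\sum_{s\in\{\pm1\}^q}f(s)\prod_{i=1}^q(1+\delta s_i)\\
&\le(1+|\delta|)^q.
\end{aligned}
\end{equation}

Let $z_1,\dots,z_q$ be the $q$-th roots of $\zeta$. From the identity
\begin{equation*}
1-\delta G(z)=\frac{\det(zI-F_\delta)}{\det(zI-F)}
\end{equation*}
we obtain $f(\delta,\dots,\delta)=\prod_i(1-\delta G(z_i))$. The identity also shows that $\log|1-\delta G|$ is harmonic on $|z|\ge1$, including infinity. The measure $\mu$ is the average of the harmonic measures of the exterior of the unit disc at $z_1,\dots,z_q$. Hence, by \eqref{eq:fbound},
\begin{equation}\label{eq:logdelta}
\int\log|1-\delta G(e^{\ii\varphi})|\,\mu(d\varphi)\le\log(1+|\delta|).
\end{equation}

Next, every $g\in\mathbb C$ satisfies
\begin{equation}\label{eq:jensen}
\frac1{2\pi}\int_0^{2\pi}\log|1-g\cos t|\,dt\ge\log^+|g|-\log2.
\end{equation}
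This is clear for $g=0$. Otherwise, let $z_0+1/z_0=2/g$ with $|z_0|\ge1$. By Jensen's formula, the left-hand side equals $\log|gz_0/2|$. Moreover, $|z_0|\ge\max\{1,1/|g|\}$, which proves \eqref{eq:jensen}.

Finally, insert $\delta=\cos t$ in \eqref{eq:logdelta} and average over $t$. By concavity, the average of the right-hand side is at most $\log(1+2/\pi)$. The claim follows from \eqref{eq:jensen}.
\end{proof}

\subsection{Converse theorem}

For scalar $G$, let $p(G)$ be the largest number of connected components of a sublevel set of $|G|$ on the unit circle. If $|G|$ is not constant, then $p(G)$ is at most the number of its local maxima. We also have $1\le p(G)\le n$. Indeed, $|G|^2-\lambda^2$ either vanishes identically on the circle or has at most $2n$ zeros there, counted with multiplicity. Each component of a sublevel set other than the whole circle accounts for at least two zeros.

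\begin{theorem}\label{thm:converse}
Suppose the channel \eqref{eq:channel} is stable with radius $r$. Then
\begin{equation*}
r\|G\|_\infty<800\,n.
\end{equation*}
If the channel is scalar, then
\begin{equation*}
r\|G\|_\infty<400\,p(G)\le400\,n.
\end{equation*}
In particular, $r_\IO\le r_\tru\le800\,n\,r_\IO$.
\end{theorem}

\begin{proof}
By scaling, let $r=1$. We begin with a scalar channel and put $p\coloneqq p(G)$ and $N\coloneqq16p+2$. We claim that
\begin{equation}\label{eq:claim}
1+|G(e^{\ii\omega})|\le22N
\end{equation}
whenever $\omega/\pi$ is irrational. Since $22N\le396p$, the scalar statement then follows by continuity.

Suppose \eqref{eq:claim} fails. By \eqref{eq:harm},
\begin{equation}\label{eq:teeth}
|G(e^{\ii l\omega})|>10\quad\text{for all odd $l$ with }|l|\le2N.
\end{equation}

\emph{Step 1: Arcs between harmonics.} Let $q\in\N_{[1,N]}$ minimize the distance from $q\omega$ to $\pi\Z$. Write $q\omega=\pi j+d$, where $|d|>0$ is this distance. Let $\mathcal L$ be the set of the $N$ odd integers $l$ with $-N\le l+q<N$. For $l\in\mathcal L$, define the open arc
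\begin{equation*}
\mathcal A_l\coloneqq\{l\omega+2dt\mid0<t<1\}\subset\R/2\pi\Z.
\end{equation*}
Two starting points differ by $2i\omega$ with $1\le|i|<N$, so their distance on the circle is at least $2|d|$. All arcs have length $2|d|$ and the same orientation. Hence, they are pairwise disjoint.

The endpoints of $\mathcal A_l$ are $l\omega$ and $(l+2q)\omega$, and \eqref{eq:teeth} applies to both. An arc that meets the set $\{|G|\le10\}$ therefore contains a whole component of it. Thus, $|G|>10$ holds on all but at most $p$ of the arcs.

\emph{Step 2: Measure of the arcs.} Use \eqref{eq:measure} with these $q$ and $j$ and with $\sigma\coloneqq s|d|$, where $s\coloneqq4p$. Parametrize $\mathcal A_l$ by
\begin{equation*}
\varphi=l\omega+(x-l)d/q,\qquad l<x<l+2q.
\end{equation*}
Since $l$ is odd, $q\varphi-\pi j\equiv xd$ modulo $2\pi$. Keeping one term of the sum in \eqref{eq:measure} yields
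\begin{equation}\label{eq:al}
\mu(\mathcal A_l)\ge a_l\coloneqq\frac1q\int_l^{l+2q}\kappa_s(x)\,dx,\qquad a_l\le\frac2{\pi s}.
\end{equation}

We have $\sum_{l\in\mathcal L}a_l=\frac1q\int m(x)\kappa_s(x)\,dx$, where $m(x)$ counts the odd integers in
\begin{equation*}
[x-2q,x]\cap[-N-q,N-q).
\end{equation*}
For $|x|\le N-2$, this interval has length $\min\{2q,N+q-|x|\}$. Using $q\le N$, we get
\begin{equation*}
\frac{m(x)}q\ge\min\Big\{1,\frac12+\frac{N-2-|x|}{2q}\Big\}\ge1-\frac{|x|+2}{2N}.
\end{equation*}
We integrate over $|x|\le N-2=4s$. Since $N\ge18$,
\begin{align*}
\sum_{l\in\mathcal L}a_l&\ge\Big(1-\frac1N\Big)\frac2\pi\arctan4-\frac{s\log17}{2\pi N}\\
&\ge\frac{17}{9\pi}\arctan4-\frac{\log17}{8\pi}>0.684.
\end{align*}

\emph{Step 3: Contradiction.} By \eqref{eq:al}, the at most $p$ exceptional arcs contribute at most $1/(2\pi)<0.16$ to this sum. Hence, $|G|>10$ on a set of $\mu$-measure greater than $0.524$. It follows that
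\begin{equation*}
\int\log^+|G|\,d\mu>0.524\log10>1.2,
\end{equation*}
which contradicts Lemma~\ref{lem:avg}. This proves \eqref{eq:claim}.

\emph{Step 4: Full blocks.} For real unit vectors $u$ and $v$, the choice $\Delta_k=\delta_kuv^\top$ is admissible. The scalar statement gives $\|v^\top Gu\|_\infty<400n$. Thus, $\re G$ and $\im G$ both have norm less than $400n$ on the unit circle.
\end{proof}

The following result shows that the linear growth cannot be improved. Together with Theorem~\ref{thm:converse}, it solves Problem~\ref{prob:IO} up to a constant factor. Even orders are covered by adding a decoupled stable state.

\begin{theorem}\label{thm:sharp}
Let $n\ge3$ be odd. The scalar channel of order $n$ given by
\begin{equation}\label{eq:example}
\xi_k=(1-\alpha_k)\xi_{k-n}-\alpha_k\xi_{k-n+1},\quad\alpha_k=\frac{1+\delta_k}2,
\end{equation}
satisfies $G(1)=-1$, $r_\tru=1$ and $r_\IO\le\tan\frac{\pi}{4n-2}$.
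\end{theorem}

\begin{proof}
Let $\alpha_k\in[\varepsilon,1-\varepsilon]$ with $\varepsilon>0$. The function $V_k\coloneqq\max_{0\le i<n}|\xi_{k-i}|$ is nonincreasing. Expand $\xi_{k+n(n-1)}$ by \eqref{eq:example} until all indices are at most $k$. The result is a sum over paths that end in $\N_{[k-n+1,k]}$, and the absolute values of the path weights add up to one.

One path reaches $\xi_k$ by $n-1$ steps of length $n$ and has positive weight. Another reaches $\xi_k$ by $n$ steps of length $n-1$ and has negative weight. Both weights have modulus at least $\varepsilon^n$. Hence,
\begin{equation*}
|\xi_{k+n(n-1)}|\le(1-2\varepsilon^n)V_k,
\end{equation*}
and $V_k$ decays exponentially. This shows $r_\tru\ge1$.

For constant $\alpha$, the characteristic equation is
\begin{equation}\label{eq:char}
(1-\alpha)\chi_0(z)+\alpha\chi_1(z)=0,
\end{equation}
where $\chi_0\coloneqq1-z^{-n}$ and $\chi_1\coloneqq1+z^{1-n}$. Therefore, $G=(\chi_0-\chi_1)/(\chi_0+\chi_1)$. We find $G(1)=-1$, which also gives $r_\tru\le1$. At $z=-e^{\ii\varphi}$ with $\varphi=2\pi/(2n-1)$,
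\begin{equation*}
|G(z)|=\frac{\sin(\varphi/2)}{1-\cos(\varphi/2)}=\cot\frac{\pi}{4n-2}.\qedhere
\end{equation*}
\end{proof}

\subsection{Consequences for sampling and for data-driven design}

Let $J_\IO$ be the largest integer $r\le h_0-\underline h$ for which \eqref{eq:LMI} is feasible with $F=M_{h_0}$, $E=b$ and $C=c$ from \eqref{eq:affine}. This is a gain test at the sampling instants, in the spirit of \cite{fujiokaDT}. Its size does not depend on the number of sampling intervals.

\begin{corollary}\label{cor:jitter}
Under Assumption~\ref{ass:slow},
\begin{equation*}
J_\IO\le J_\tru<400\,n\,(J_\IO+1).
\end{equation*}
\end{corollary}

\begin{proof}
By \eqref{eq:affine} and (F2), the channel is stable with radius $J_\tru$. Theorem~\ref{thm:converse} and (F1) give $J_\IO\ge\lfloor J_\tru/(400n)\rfloor$.
\end{proof}

The next result concerns the data channel under periodic sampling with $h_k=1$.

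\begin{corollary}\label{cor:data}
Suppose that $x_{k+1}=(A_k+B_kK)x_k$ is asymptotically stable for every sequence $[A_k\;\;B_k]\in\Sigma(r)$. Then $K$ stabilizes all plants in $\Sigma(r/(800n))$ with a common quadratic Lyapunov function.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:converse} and (F1) with $F=\hat\Theta\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$ and $C=W\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$.
\end{proof}

Quadratic stabilization of \eqref{eq:ellipsoid} is a semidefinite program \cite{waarde,bisoffi}. For drifting plants, this design therefore attains at least the fraction $1/(800n)$ of the radius achievable by any static linear gain.

The converse also holds in continuous time.

\begin{corollary}\label{cor:cont}
Suppose $\dot x=(F_c+E\Delta(t)C)x$ is uniformly exponentially stable over all measurable real $\Delta$ with $\|\Delta(t)\|\le r$. Then $G_c(s)\coloneqq C(sI-F_c)^{-1}E$ satisfies $r\|G_c\|_\infty<800n$. For a scalar block, $r\|G_c\|_\infty<400n$.
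\end{corollary}

\begin{proof}
Choose $T$ such that all transition matrices over intervals of length at least $T$ have norm at most $1/2$. A product of $\lceil T/\tau\rceil$ matrices $I+\tau(F_c+E\Delta_kC)$ differs from such a transition matrix by $O(\tau)$, uniformly in the $\Delta_k$. Hence, for small $\tau>0$, the \emph{Euler channel} $(I+\tau F_c,\tau E,C)$ is stable with radius $r$.

Its transfer function is $G_c((z-1)/\tau)$. Since $|1+\ii\tau\omega|\ge1$, the norm of this function is at least $\|G_c\|_\infty$. Now apply Theorem~\ref{thm:converse}.
\end{proof}

\begin{remark}\label{rem:repeated}
Theorem~\ref{thm:converse} does not extend to repeated scalar blocks. Consider
\begin{equation*}
x_{k+1}=\Big(\rho I+\delta_k\begin{bmatrix}0&-1\\1&0\end{bmatrix}\Big)x_k,\qquad0<\rho<1.
\end{equation*}
The true radius is $\sqrt{1-\rho^2}$. A scaled small-gain test also covers imaginary $\delta$ and thus certifies at most $1-\rho$. The ratio is unbounded as $\rho\to1$.
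\end{remark}

\section{Switched systems approach} \label{sec:switched}

\subsection{Main idea}

We now turn to Problem~\ref{prob:sw}. Let $\Gamma$ be a finite, strongly connected directed graph whose edges carry labels in $\{-1,+1\}$. It is \emph{path-complete} if every finite sequence of labels occurs along some path \cite{ahmadi}. For a scalar channel, let $r_\Gamma$ be the supremum of all $r$ for which there are matrices $P_v\succ0$ with
\begin{equation}\label{eq:graph}
(F+\epsilon rbc)^\top P_{v'}(F+\epsilon rbc)\prec P_v
\end{equation}
for every edge $v\to v'$ with label $\epsilon$. By path-completeness and (F2), $r_\IO\le r_\Gamma\le r_\tru$. The certified jitter margin $J_\Gamma$ is defined in the same way from the matrices $M_{h_0\pm J}$.

The conditions of \cite{daafouz}, on which the switched systems approach of \cite{source} is built, imply $M_h^\top P_{h'}M_h\prec P_h$ for all admissible $h,h'$. They are therefore no stronger than \eqref{eq:graph} for a graph with two nodes. Larger graphs describe Lyapunov functions that depend on any fixed number of past or future intervals.

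To defeat all graphs, we use channels whose state moves slowly. The matrices $P_v$ must then nearly coincide.

\subsection{Lower bound for path-complete criteria}

The slow channels are Euler discretizations of the following systems, which also show that Corollary~\ref{cor:cont} has the optimal order.

\begin{lemma}\label{lem:cont}
Let $n\ge3$ be odd and $M<\cot\frac{2\pi}{n+3}$. There is a scalar continuous-time channel $(F_c,b,c)$ of order $n$ that is uniformly exponentially stable for $|\delta(t)|\le1$, such that $(F_c,b)$ is controllable, $G_c(0)\ne0$ and $|G_c(\ii)|>M$.
\end{lemma}
\noindent We defer the construction to the Appendix.

\begin{theorem}\label{thm:graph}
Let $\Gamma$ be path-complete, let $n\ge3$ be odd and let $r'>\tan\frac{2\pi}{n+3}$. There is a scalar channel of order $n$ with $G(1)\ne0$, $r_\tru\ge1$ and $r_\Gamma\le r'$.
\end{theorem}

\begin{proof}
Take the system of Lemma~\ref{lem:cont} with $M=1/r'$. For small $\tau$, its Euler channel satisfies $G(1)=G_c(0)\neq0$ and $1\le r_\tru\le1/|G_c(0)|$.

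Suppose that $r_\Gamma>r'$ for all small $\tau$. Then \eqref{eq:graph} holds with some $r(\tau)\in[r',1/|G_c(0)|]$ and matrices $P_v(\tau)$. Normalize them by $\max_v\|P_v(\tau)\|=1$. Along a sequence $\tau\to0$, we may assume that $r(\tau)\to r\ge r'$ and $P_v(\tau)\to P_v$.

In the limit, $P_{v'}\preceq P_v$ holds on each edge. By strong connectivity, all $P_v$ equal one matrix $P\succeq0$ with $P\neq0$. By path-completeness, $\Gamma$ has for each $\epsilon=\pm1$ a cycle all of whose labels equal $\epsilon$. Add \eqref{eq:graph} along this cycle, divide by $\tau$ and let $\tau\to0$. This gives
\begin{equation*}
(F_c\pm rbc)^\top P+P(F_c\pm rbc)\preceq0.
\end{equation*}
Hence, $x^\top P(F_cx+be)\le0$ whenever $e^2\le r^2(cx)^2$. By the S-lemma \cite{polik}, there is $\lambda\ge0$ such that
\begin{equation}\label{eq:slemma}
2x^\top P(F_cx+be)+\lambda\big(r^2(cx)^2-e^2\big)\le0
\end{equation}
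for all $x$ and $e$.

If $\lambda=0$, then $Pb=0$. Since $F_c^\top P+PF_c\preceq0$, the kernel of $P$ is invariant under $F_c$. Controllability would then give $P=0$. Thus $\lambda>0$.

Evaluate the Hermitian extension of \eqref{eq:slemma} at $x=(\ii I-F_c)^{-1}b$ and $e=1$. We obtain $r|G_c(\ii)|\le1$, which contradicts the choice of $M$.
\end{proof}

\subsection{Realization as aperiodically sampled systems}

It remains to show that these channels occur under aperiodic sampling.

\begin{lemma}\label{lem:realize}
Let a scalar channel with $G(1)\neq0$ and $h_0\in\N$ be given. Let $A=\diag(1,0,\dots,0)$ and $B=I$. After a change of coordinates in the channel, there is $K$ such that
\begin{equation*}
M_h=F+\frac{1-h/h_0}{G(1)}\,bc\qquad\text{for all }h\in\N.
\end{equation*}
\end{lemma}

\begin{proof}
Put $\ell\coloneqq c(I-F)^{-1}/G(1)$ and $F_*\coloneqq F+bc/G(1)$. Then $\ell b=1$ and $\ell F_*=\ell$. Choose coordinates in which $b$ and $\ell^\top$ are both the first unit vector.

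Let the first row of $K$ be $-c/(h_0G(1))$, and let its other rows be those of $F_*$. The claim follows from $M_h=A+\diag(h,1,\dots,1)K$.
\end{proof}

\begin{corollary}\label{cor:order}
Fix an odd $n\ge3$ and a path-complete graph $\Gamma$. Taking suprema over all loops of order $n$ that satisfy Assumption~\ref{ass:slow} and over all nominal intervals, we have
\begin{align*}
\cot\frac{\pi}{4n-2}&\le\sup\frac{J_\tru}{J_\IO+1}\le400\,n,\\
\cot\frac{2\pi}{n+3}&\le\sup\frac{J_\tru}{J_\Gamma+1}\le400\,n.
\end{align*}
\end{corollary}

\begin{proof}
The upper bounds follow from Corollary~\ref{cor:jitter} and $J_\IO\le J_\Gamma$.

For the lower bounds, realize the channels of Theorems~\ref{thm:sharp} and~\ref{thm:graph} by Lemma~\ref{lem:realize}. Jitter $J$ corresponds to the radius $J/(h_0|G(1)|)$. Moreover, $|G(1)|\le1$ because $r_\tru\ge1$. Hence, every integer $J<h_0|G(1)|$ is admissible and tolerated. On the other hand, $J_\IO\le r_\IO h_0|G(1)|$ and $J_\Gamma\le r_\Gamma h_0|G(1)|$. Let $h_0\to\infty$.
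\end{proof}

Note that these bounds do not depend on $\Gamma$. A larger graph can improve the result for a given loop, but it does not change the order of the worst case.

\section{Example} \label{sec:num}

We realize \eqref{eq:example} by Lemma~\ref{lem:realize}, so that $\alpha_k=h_k/(2h_0)$. By Theorem~\ref{thm:sharp}, the loop is stable for arbitrary $h_k\in\N_{[1,2h_0-1]}$.

\subsection{Jitter margin}

Table~\ref{tab:jitter} evaluates the closed-form bound of Theorem~\ref{thm:sharp}. The true margin is the same for all orders, whereas the certified margin decays like $1/n$.

\begin{table}[t]
\centering
\caption{Jitter margins of \eqref{eq:example} for $h_0=1000$.}
\label{tab:jitter}
\begin{tabular}{l|cccc}
Order $n$&3&7&21&101\\\hline
$J_\tru$&999&999&999&999\\
Upper bound on $J_\IO$&324&121&38&7
\end{tabular}
\end{table}

\subsection{Maximum sampling interval}

Theorem~\ref{thm:converse} shrinks the uncertainty towards its center. For the MSI, the range $\N_{[1,\overline h]}$ shrinks towards an endpoint instead. The same example shows that this difference is essential.

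\begin{proposition}\label{prop:MSI}
Let $n=7$ and $h_0\ge2$. The loop above has an MSI of at least $2h_0-1$, but $M_1$ and $M_2$ have no common strict quadratic Lyapunov function.
\end{proposition}

\begin{proof}
Put $\eta\coloneqq1/(2h_0)$. If such a function existed, then by (F1), equation \eqref{eq:char} would have no root on the unit circle for any complex $\alpha$ with $|\alpha-3\eta/2|\le\eta/2$.

Let $z=-e^{\ii\varphi}$ with $\pi/7<\varphi<\pi/6$. Then $t\coloneqq-\chi_0(z)/\chi_1(z)$ has argument $-\varphi/2$, and $|t|$ runs from $0$ to $\infty$. The value $\alpha=t/(1+t)$ solves \eqref{eq:char}. It satisfies $|\arg\alpha|\le\pi/12$, and $|\alpha|$ runs from $0$ to $1$. At a point with $|\alpha|=\sqrt2\eta$,
\begin{equation*}
|\alpha-3\eta/2|^2\le\big(\tfrac{17}4-3\sqrt2\cos\tfrac\pi{12}\big)\eta^2<\eta^2/4,
\end{equation*}
which is a contradiction.
\end{proof}

The input/output condition of \cite{source} implies a common quadratic Lyapunov function for $M_1,\dots,M_{\overline h}$. This is seen by summing its dissipation inequality over one sampling interval. For this loop, it is therefore infeasible already at $\overline h=2$, however large $h_0$ is.

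\section{Summary and Outlook} \label{sec:summary}

We proved a converse to the small-gain test for one real time-varying full block. The true stability radius exceeds the certified one by at most a constant times the system order. Linear growth occurs for the small-gain test and for every fixed path-complete quadratic test. For plants with one integrating mode and otherwise deadbeat modes, this determines the worst-case order of the loss in the jitter margin. In a scalar channel, a large loss requires many resonance peaks at odd multiples of one frequency.

Three questions remain open. First, our constants are not sharp: for scalar channels of odd order, the worst ratio lies between $\cot\frac{\pi}{4n-2}$ and $400n$. Second, we treated the sampling channel and the data channel separately, and a joint result would require a converse for two independent blocks. Third, with several slow modes the sampling interval no longer enters through a matrix of rank one. Remark~\ref{rem:repeated} shows that the gain converse does not extend to such channels in general, and we do not know whether a converse holds there for richer quadratic tests.

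\appendix[Proof of Lemma~\ref{lem:cont}]

We imitate the two delays in \eqref{eq:example} by two nonnegative kernels of finite order. Let $m\coloneqq(n-1)/2$ and $\beta\coloneqq\pi/(m+2)=2\pi/(n+3)$. With $a_j\coloneqq\sin((j+1)\beta)$, consider Fej\'er's extremal polynomial \cite{fejer}
\begin{equation*}
\Phi(t)\coloneqq\frac{\big|\sum_{j=0}^ma_je^{\ii jt}\big|^2}{\sum_{j=0}^ma_j^2}=\sum_{|l|\le m}\Phi_le^{\ii lt}\ge0.
\end{equation*}
We have $\Phi_0=1$. Since $a_{j-1}+a_{j+1}=2a_j\cos\beta$ and $a_{-1}=a_{m+1}=0$, we also have $\Phi_1=\cos\beta$.

For $\eta>0$ and distinct $\rho_+,\rho_-\in(0,1)$, define
\begin{equation*}
\psi_\pm(t)\coloneqq\rho_\pm\eta e^{-\eta t}\Phi(t\pm\beta)\ge0,\qquad t\ge0.
\end{equation*}
The Laplace transforms of these kernels are
\begin{equation*}
\Psi_\pm(s)=\rho_\pm\sum_{|l|\le m}\frac{\eta\,\Phi_le^{\pm\ii l\beta}}{s+\eta-\ii l}.
\end{equation*}
As $\eta\to0$,
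\begin{equation}\label{eq:limits}
\Psi_\pm(0)\to\rho_\pm,\qquad\Psi_\pm(\ii)\to\rho_\pm e^{\pm\ii\beta}\cos\beta.
\end{equation}

Let $(\Lambda,b)$ be a real controllable pair with the $n$ eigenvalues $-\eta+\ii l$, $|l|\le m$. There are real rows $c_\pm$ with $\psi_\pm(t)=c_\pm e^{\Lambda t}b$. Set
\begin{equation*}
F_c\coloneqq\Lambda+\tfrac12b(c_++c_-),\qquad c\coloneqq\tfrac12(c_+-c_-).
\end{equation*}
Then $(F_c,b)$ is controllable, and
\begin{equation*}
G_c=\frac{\Psi_+-\Psi_-}{2-\Psi_+-\Psi_-}.
\end{equation*}
By \eqref{eq:limits}, $G_c(\ii)$ tends to $\ii\cot\beta$ if first $\eta\to0$ and then $\rho_\pm\to1$. We can thus fix the parameters such that $|G_c(\ii)|>M$ and such that $\Psi_+(0)$ and $\Psi_-(0)$ are distinct and less than one. In particular, $G_c(0)\neq0$.

It remains to prove stability. The channel reads $\dot x=\Lambda x+bw$ with
\begin{equation*}
w(t)=\Big(\tfrac{1+\delta(t)}2c_++\tfrac{1-\delta(t)}2c_-\Big)x(t).
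\end{equation*}
Variation of constants gives
\begin{equation*}
|w(t)|\le C_0e^{-\eta t}\|x(0)\|+\max_\pm\int_0^t\psi_\pm(s)|w(t-s)|\,ds,
\end{equation*}
where $C_0$ does not depend on $\delta$. Choose $\gamma\in(0,\eta)$ so small that $\vartheta\coloneqq\max_\pm\Psi_\pm(-\gamma)<1$. The function $S(t)\coloneqq\sup_{s\le t}e^{\gamma s}|w(s)|$ then satisfies
\begin{equation*}
S(t)\le C_0\|x(0)\|+\vartheta S(t).
\end{equation*}
Hence, $w$ decays exponentially, uniformly in $\delta$. Since $\Lambda$ is Hurwitz, so does $x$. \hfill$\square$

\end{document}
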